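# First-order transition under the Nishimori conditions in deterministic epidemic inference from a late snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A late snapshot of an epidemic may no longer determine who started it. We ask how this information is lost in the Susceptible-Infectious model with deterministic spreading, independent seeds and noiseless tests on all nodes, on random regular graphs of fixed degree $d\ge3$. Taking first the thermodynamic limit and then a large observation time, we prove that the Bayes-optimal posterior has a first-order transition in the seed probability. The fraction of true seeds found in a posterior sample drops from $1$ to $0.648\ldots$, a constant independent of $d$. We locate the transition and compute the posterior entropy in the critical window around it. For every large fixed observation time, there is a sequence of seed probabilities along which the overlap is not self-averaging. In the same window and limit, no local algorithm improves on a simple elimination rule. This includes Belief Propagation run for any fixed number of iterations from an uninformed start. Just below the transition, the seeds can therefore be recovered, but not locally.

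## I. Introduction

In Bayesian inference, the posterior distribution weighs all the explanations that are compatible with the data. In high dimension its structure can change abruptly. At a first-order transition, the explanations close to the truth are suddenly outweighed by a multitude of distant ones. Such a transition often comes with a hard phase, in which the truth is determined by the data but Belief Propagation (BP) does not find it [1].

For epidemics with independent seeds, where BP was introduced in [2], a different picture has been reported. Ghio, Aragon, Biazzo and Zdeborová [3] searched numerically for a first-order transition and a hard phase and found neither, although BP failed to converge at small seed probability. The failure was also seen with the cavity method [4]. Braunstein, Budzynski, Mariani and Ricci-Tersenghi [5] then isolated a geometrical case: deterministic spreading, observed once, on a random regular graph. They gave numerical evidence of replica symmetry breaking (RSB) in an interval of seed probabilities, and pointed out that the overlap with the planted configuration need not be self-averaging. Later cavity studies found first-order transitions in epidemics with a neural-network prior [6], and static RSB in a planted spin glass with a glassy prior [7]. Both effects rely on a correlated signal.

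In the model of [5], the snapshot is a union of balls and the seeds are their centres. This suggests a question: *when the union stops determining the centres, how many of them are lost?* We answer it for large observation time. About $35\%$ of the true seeds disappear from a typical posterior sample at once.

The natural control parameter is the number $a$ of false candidates per seed, a false candidate being a non-seed whose whole ball is infected. Set

$$s(a)=(1+a)\ln(1+a)-a\ln a ,$$

and let $a_*=0.5422\ldots$ solve $s(a_*)=1$. Table I gives the phase diagram that we prove.

| | $0<a<a_*$ | $a>a_*$ |
|---|---|---|
| Posterior entropy per seed | $0$ | $s(a)-1$ |
| Overlap with the true seeds | $1$ | $1/(1+a)$ |
| Optimal squared error per seed | $0$ | $a/(1+a)$ |
| Best error of a local algorithm | $a/(1+a)$ | $a/(1+a)$ |

*Table I. Limits at fixed $d\ge3$ and $a$, as the graph size and then the observation time tend to infinity.*

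The closest rigorous results concern group testing [8], of which this model is an instance whose pools are balls. For sparse signals and randomly drawn pools, the transition is known to be all-or-nothing at leading order in the number of tests [9–11]. Here the pools are tied together by a graph of bounded degree, and almost all tests are positive. We also resolve the inside of the critical window, where the jump is only partial and occurs strictly before the counting bound.

## II. Methods

### A. Epidemic inference on networks

*SI model on graphs.* Let $G=(V,E)$ be a uniformly random $d$-regular graph on $N$ nodes. Each node belongs to the seed set $S$ independently with probability $\gamma$, and we put $x_v=\mathbb I[v\in S]$. The transmission rate is $\lambda=1$. Writing $B_r(F)$ for the set of nodes within distance $r$ of $F$, the nodes infected at the observation time $T$ form the set $B_T(S)$. We abbreviate $B_v=B_T(v)$ and $F^\perp=V\setminus B_T(F)$.

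*Observations and candidates.* The data are $G$ and the snapshot $\mathcal O=\{o_i\}$, with $o_i=\mathbb I[i\in B_T(S)]$. The *healthy* nodes are $U=S^\perp$, and the *candidates* are $C=U^\perp\supseteq S$. An *explanation* is a set $S'$ with $S'^\perp=U$. Every explanation lies in $C$.

*Nishimori conditions.* The parameters are known, so the posterior is the prior conditioned on being an explanation. For a posterior sample $S'$, the overlap is

$$Q=|S\cap S'|/|S|,$$

with $Q=1$ if $S$ is empty. By the Nishimori identity, $(S,S')$ has the law of two independent posterior samples.

*Local algorithms.* The error of an estimator is

$$\mathrm{MSE}=\frac1{\gamma N}\,\mathbb E\sum_v(\hat x_v-x_v)^2 .$$

The posterior mean minimizes it, and its error differs from $1-\mathbb EQ$ by a term that vanishes as $N\to\infty$. An estimator is *local* if $\hat x_v$ depends only on the graph and the observations within distance $n$ of $v$, and on randomness independent of the seeds. The radius $n$ may depend on $T$ in any way, but not on $N$. BP run for a fixed number of iterations from an uninformed start is local.

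### B. Ensemble average

*The critical window.* Put $k=d-1$ and $\beta_r=(k^r-1)/(k-1)$. A ball of radius $r$ in the $d$-regular tree has $b_r=1+d\beta_r$ nodes. Define

$$b=b_T,\qquad L=\ln b,\qquad \rho=(1-\gamma)^b,\qquad \mu=b\rho,\qquad a=e^{-\mu}/\gamma. \tag{1}$$

Here $\rho$ is the density of healthy nodes and $\mu$ is their mean number in a ball. Appendix A shows that false candidates have density $(a+o(1))\gamma$.

For large $T$, $a$ is increasing in $\gamma$ on $[L/(2b),L/b]$, and its values at the two ends tend to $0$ and $\infty$. Let $\gamma_T(a)$ be the inverse function. Solving (1) gives

$$b\,\gamma_T(a)=L-\ln L+\frac{\ln(aL)}{L}+o(1/L),\qquad \rho\sim\gamma\sim L/b,\qquad \mu\sim L. \tag{2}$$

*Order of limits.* We fix $d\ge3$ and a compact interval $I\subset(0,\infty)$, and take $\gamma=\gamma_T(a)$ with $a\in I$. The limit $N\to\infty$ always comes first, and "w.h.p." refers to it. The symbols $o$, $O$ and $\sim$ refer to $T\to\infty$. All estimates are uniform in $a\in I$. We write $h$ for the binary entropy in nats.

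## III. Results

### A. First-order phase transition

**Theorem 1.** *Fix $d\ge3$, $I$ and $\varepsilon>0$. For every sufficiently large $T$, the following hold w.h.p., uniformly in $a\in I$.*

1. *The quantity $-\ln P(S\mid G,\mathcal O)/(\gamma N)$ is within $\varepsilon$ of $\max\{s(a)-1,0\}$. For large $N$ so is its expectation, the posterior entropy per seed.*
2. *Either $|Q-1|\le\varepsilon$ or $|Q-1/(1+a)|\le\varepsilon$. The first alternative holds if $a\le a_*-\varepsilon$, and the second if $a\ge a_*+\varepsilon$.*
3. *If $a\le a_*-\varepsilon$, every explanation with at most $|S|$ nodes differs from $S$ in at most $\varepsilon\gamma N$ nodes.*

By part 3, a smallest explanation recovers almost all seeds up to the transition, without knowledge of $\gamma$. The counting bound $h(\gamma)\le h(\rho)$ would allow recovery up to $a=1$ (see Appendix B), so it is not tight.

*Origin of the formula.* There are about $e^{s(a)\gamma N}$ ways to choose $\gamma N$ candidates. A choice that is not close to $S$ should fail to reach a roughly Poisson number of infected nodes, with mean $\rho N\sim\gamma N$. It would then be an explanation with probability about $e^{-\gamma N}$. Appendices B and C prove matching lower and upper bounds for this count.

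*Failure of self-averaging.* The gap in part 2 is present at fixed $T$, and it forces the two phases to coexist. Let $q_*=1/(1+a_*)=0.6484\ldots$

**Corollary 2.** *Fix $d\ge3$ and $0<\varepsilon<1/10$. For every sufficiently large $T$, there is a sequence $a_N\in[a_*-\varepsilon,a_*+\varepsilon]$ along which*

$$P(Q\ge1-\varepsilon)\to\tfrac12,\qquad P(|Q-q_*|\le2\varepsilon)\to\tfrac12 .$$

*Proof.* At fixed $N$, the probability $P(Q\ge1-\varepsilon)$ is continuous in $a$. It tends to $1$ at $a_*-\varepsilon$ and to $0$ at $a_*+\varepsilon$. Choose $a_N$ where it equals $1/2$, and apply part 2 of Theorem 1. ∎

### B. Belief Propagation on large graph instances

**Theorem 3.** *Fix $d\ge3$, $I$ and $\varepsilon>0$. For every sufficiently large $T$ and every $a\in I$, every local estimator, of any radius, satisfies*

$$\liminf_{N\to\infty}\mathrm{MSE}\ \ge\ \frac a{1+a}-\varepsilon .$$

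The proof is in Appendix D. The bound is attained by the elimination rule $\hat x_v=\mathbb I[v\in C]/(1+a)$, whose error is $a/(1+a)+o(1)$ by (A5) below. Above $a_*$, Theorem 1 shows that this rule is asymptotically Bayes-optimal. For each fixed $a<a_*$, the optimal error tends to zero while the local error does not.

## IV. Discussion and Perspectives

For large observation time, the model of [5] has a first-order transition and a phase that is hard for local algorithms, even though its seeds are independent. Corollary 2 shows that self-averaging of the overlap can indeed fail there. The corollary concerns the disorder-averaged overlap distribution at a tuned seed probability. It does not assert RSB within a sample.

For the parameters of [5], $d=3$ and $T=8$, one has $b=766$, and solving (1) with $a=a_*$ gives $\gamma\approx0.0064$. The lower instability thresholds reported there are $0.0063$ for BP and $0.00542$ for population dynamics. This suggests looking for a discontinuous transition near the lower edge of the unstable region. Our theorems are asymptotic in $T$ and prove nothing at $T=8$, so the agreement may be partly accidental.

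It remains open whether the transition persists for $\lambda<1$, and whether a non-local polynomial-time algorithm can recover the seeds for $0<a<a_*$.

## Appendix A: Local statistics of the snapshot

### 1. Geometry of the tree

In the $d$-regular tree, distinct nodes $u,v$ satisfy

$$|B_u\cap B_v|\le 2b/3,\qquad |B_u\cap B_v|=O\big(b\,k^{-\mathrm{dist}(u,v)/2}\big). \tag{A1}$$

Indeed, the intersection is largest for neighbours, where it has $2\beta_T$ nodes. It also lies within distance $T-\lfloor \mathrm{dist}(u,v)/2\rfloor$ of a middle node of the path from $u$ to $v$.

A *half-tree* is a component left by deleting an edge, rooted at the end of that edge. A node at depth greater than $T$ is *internal*, and its ball lies inside the half-tree. For $v$ at depth $t\le T$,

$$\text{all but } O(b\,k^{-t/3}) \text{ nodes of } B_v \text{ are internal.} \tag{A2}$$

This holds because a node is internal whenever its path from $v$ is longer than $T-t/3$ and shares at most $t/3$ edges with the path from $v$ to the root.

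### 2. Probability of being a candidate

Put $R=\lfloor T/10\rfloor$ and $R'=\lfloor T/60\rfloor$.

**Lemma A.** *On the tree, let $\mathrm{dist}(u,v)\le R'$, with $u=v$ allowed, and let $A\subseteq B_u\cup B_v$. Mark each node independently with probability $\theta$. The probability that every marked $j\in A$ has a seed in $B_j\setminus B_R(v)$ is at most $\exp(-\theta\rho|A|+o(1))$.*

*Proof.* Let $E_j$ be the event that $j$ is marked and has no such seed, so that $P(E_j)\ge\theta\rho$. Janson's inequality [12] bounds the probability that no $E_j$ occurs by $\exp(-\sum_j P(E_j)+\Delta)$. Here $\Delta$ is the sum of $P(E_j\cap E_{j'})$ over the pairs that depend on a common variable.

Each term is at most $2\rho^{2-|B_j\cap B_{j'}|/b}$. By (A1), the pairs within distance $R$ contribute $O(b\,b_R\rho^{4/3})=o(1)$ in total, and any other pair contributes at most $3\rho^2$.

A dependent pair has a node $y\in B_j\cap B_{j'}$ outside $B_R(v)$. Suppose the paths from $v$ to $j$ and to $j'$ share $g$ edges. The path from $v$ to $y$ shares at most $g$ edges with one of them, say the first, so $T>R+\mathrm{dist}(v,j)-2g$. Hence $\mathrm{dist}(v,j)<T-R/3$ or $g>R/3$. There are $O(b^2k^{-R/6})$ such pairs, and so $\Delta=o(1)$. ∎

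We apply the lemma after splitting according to the number of seeds in $B_R(v)$. If there is none, it applies directly. If there is exactly one, say $y$, we apply it to $A\setminus B_y$ and use (A1). Two or more occur with probability at most $(\gamma b_R)^2$.

For $A\subseteq B_v$ with $|A|=b(1-o(1/L))$, and for $\theta=1-o(1)$, this gives

$$P(\text{all marked nodes of }A\text{ are infected}\mid v\notin S)\le(1+o(1))e^{-\theta\mu}+o(\gamma), \tag{A3}$$

since the one-seed term is at most $\gamma b_R\,b^{-1/3+o(1)}$. For $1\le\mathrm{dist}(u,v)\le R'$, taking $A=B_u\cup B_v$ and $\theta=1$ gives

$$P(u,v\in C)\le e^{-4\mu/3+o(1)}+\gamma b_R\,b^{-1/3+o(1)}+(\gamma b_R)^2\le\gamma b^{-1/5}. \tag{A4}$$

Also $P(u,v\in U)\le\rho^{4/3}\le\gamma b^{-1/5}$. In the other direction, Harris's inequality gives

$$P(v\in C\mid v\notin S)\ge\big(1-\rho/(1-\gamma)\big)^b\sim e^{-\mu}.$$

### 3. Typical instances

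We generate $G$ by a uniform pairing of $dN$ half-edges. The result is simple with probability bounded away from zero, so w.h.p. statements transfer to the uniform regular graph [13].

Call a set *separated* if its pairwise distances exceed $R'$. Call it *spread* if it becomes separated after deleting at most $\gamma N/L$ nodes. Densities of local events converge in probability to their values on the tree. Since $\mathrm{dist}(C,U)>T$, the estimates above show that w.h.p.

$$\big||S|-\gamma N\big|\le N^{2/3},\quad |U|=(1+o(1))\gamma N,\quad |C|=(1+a+o(1))\gamma N,\quad C\cup U\text{ is spread}. \tag{A5}$$

## Appendix B: Lower bound on the partition function

We prove that w.h.p.

$$\ln P(\mathcal O\mid G)\ge-Nh(\gamma)+\gamma N\big[\max\{s(a)-1,0\}-o(1)\big]. \tag{B1}$$

The bound with $0$ follows from $P(\mathcal O\mid G)\ge P(S)$. For the other bound we reveal the tests in random order, as in the area theorem of coding theory [14].

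### 1. Entropy of the snapshot

Fix a graph in which all but a vanishing fraction of the balls of radius $3T$ are trees. Give the nodes independent uniform times in $[0,1]$, and call *marked* those with time below $\theta$. The chain rule gives

$$H(\mathcal O)=\sum_i\int_0^1H(o_i\mid\mathcal D_{i,\theta})\,d\theta,$$

where $\mathcal D_{i,\theta}$ lists the marked nodes other than $i$ and their states.

Take $i$ with a tree neighbourhood. Let $P_0=P(\cdot\mid o_i=0)$, which is the prior with all seeds removed from $B_i$. For any function $Y$ of $\mathcal D_{i,\theta}$,

$$H(o_i\mid\mathcal D_{i,\theta})\le h(\rho)-\rho\,\mathrm{KL}(P_0^Y\,\|\,P^Y). \tag{B2}$$

Fix a large constant $M$, and consider those $\theta$ for which $a_\theta:=e^{-\theta\mu}/\gamma$ lies in $[a,M]$. They satisfy $\theta=1-O(1/L)$.

For each $w$ at distance $\lfloor T/2\rfloor$ from $i$, let $\mathcal T_w$ be the half-tree rooted at $w$ that avoids $i$. Let $V_w$ consist of the nodes of $B_i$ at depth at least $T/4$ in $\mathcal T_w$. Then $\sigma:=\gamma|V_w|=o(1)$ and $\sum_w|V_w|\sim b$.

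Set $Y_w=1$ if, for some $v\in V_w$, all marked internal nodes of $\mathcal T_w$ in $B_v$ are infected. Otherwise set $Y_w=0$. The variable $Y_w$ depends only on the seeds and marks in $\mathcal T_w$, so the $Y_w$ are independent under both $P_0$ and $P$. Let $p_0$ and $p$ be their means under these two laws.

By (A2), (A3) and monotonicity in the seeds, $p_0\le(a_\theta+o(1))\sigma$. Restoring the seeds of $B_i$ can only increase $Y_w$, and a seed in $V_w$ forces $Y_w=1$. Hence $p\ge p_0+(1-o(1))\sigma$.

With $z=a_\theta/(1+a_\theta)$, the variational formula for relative entropy bounds the contribution of each $w$ from below by

$$\begin{aligned}p_0\ln z+(1-z)p&\ge p_0(\ln z+1-z)+(1-z-o(1))\sigma\\&\ge\sigma\big[1-a_\theta\ln(1+1/a_\theta)-o(1)\big].\end{aligned}$$

The last step uses $\ln z+1-z\le0$.

Sum over $w$ and insert the result in (B2), using the bound $h(\rho)$ for all other $\theta$. Change variables by $\mu\,d\theta=-da_\theta/a_\theta$, and let $M\to\infty$ after $T$. This gives

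$$\begin{aligned}\frac{H(\mathcal O)}N&\le h(\rho)-\gamma\int_a^\infty\Big[\frac1y-\ln\Big(1+\frac1y\Big)\Big]dy+o(\gamma)\\&=h(\rho)-\gamma\,[s(a)-1-\ln a]+o(\gamma).\end{aligned}$$

By (1) and (2), $h(\rho)=\gamma\mu+\gamma+o(\gamma)=h(\gamma)-\gamma\ln a+o(\gamma)$. Therefore

$$H(\mathcal O)/N\le h(\gamma)-\gamma\,[s(a)-1-o(1)].$$

### 2. Concentration

Let $S_1$ and $S_2$ differ only at $v$. Their snapshots agree outside $B_v$, so the map

$$S'\mapsto\big(S'\setminus B_{2T}(v)\big)\cup\big(S_2\cap B_{4T}(v)\big)$$

sends explanations of the first snapshot to explanations of the second. It alters only $B_{4T}(v)$. It is thus at most $2^{b_{4T}}$-to-one, and changes prior weights by a factor at most $\gamma^{-b_{4T}}$.

By symmetry, changing one seed changes $\ln P(\mathcal O\mid G)$ by at most $b_{4T}\ln(2/\gamma)$. The Efron–Stein inequality then bounds its variance by a $T$-dependent constant times $N$. Its mean is $-H(\mathcal O)$, and (B1) follows. ∎

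## Appendix C: Upper bound on the number of explanations

We take a first moment after conditioning on the candidates, as is done in group testing [11,15]. The probability of being an explanation is estimated by switching edges, a method surveyed in [13]. This requires counts of empty branches that hold simultaneously for all sparse sets.

### 1. Empty branches of sparse sets

Put

$$\delta=\frac1{8d},\qquad r_0=\lfloor(1-\delta)T\rfloor,\qquad r_1=\lfloor(1-2\delta)T\rfloor,\qquad K=5+\max I .$$

A *profile* is a vector $\ell\in\{0,T-1,T,T+1\}^d$, and its volume is $|\ell|=\sum_i\beta_{\ell_i}$. A node $v$ is *$F$-void* with profile $\ell$ if, for each $i$, no non-backtracking walk of length between $1$ and $\ell_i$ that starts with the $i$-th half-edge of $v$ ends in $F$.

**Lemma C1.** *With probability at least $1-e^{-\gamma L^2N}$ the graph is* good, *meaning that the following hold for every profile and all $F\subseteq Z$ with $|Z|\le K\gamma N$. We write $\alpha=|F|/N$.*

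*(a) At most $N/\sqrt{\ln N}$ nodes have a cycle in their ball of radius $4T$.*

*(b) At least $N[(1-o(1))e^{-\alpha|\ell|}-\gamma b^{7\delta}]$ nodes outside $B_{r_1+1}(Z)$ are $F$-void.*

*(c) If $F$ is spread, at most $N[O(1)e^{-\alpha|\ell|}+\gamma b^{7\delta}]$ nodes outside $B_{r_1}(F)$ are $F$-void.*

*Proof.* If (a) fails, there are $j$ disjoint cycles of length at most $8T+1$, with $j$ of order $N/\sqrt{\ln N}$. The expected number of such families is at most $c_T^j/j!$, which is superexponentially small in $N$.

There are $e^{O(\gamma LN)}$ triples $(F,Z,\ell)$, so it suffices to obtain failure probability $e^{-2\gamma L^2N}$ for each. In (c) we may assume that $F$ is separated. Passing to its separated subset can only increase the count, and changes $\alpha|\ell|$ by $O(1)$.

*Exploration.* For (b), put $r=r_0$ and $D=B_{r_0}(F)\cup B_{r_1+1}(Z)$. For (c), put $r=r_1$ and $D=B_{r_1}(F)$. In both cases $|D|=O(Lb^{-\delta})N$. Discover $D$ by breadth-first search, exposing only the edges that touch the corresponding balls of radius one less. The remaining half-edges are uniformly paired. Let $\pi$ be the fraction of them that belong to $D$.

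Let $Y$ count the nodes $v\notin D$ such that, whenever $\ell_i>0$, no non-backtracking walk of length at most $\ell_i-r$ along the $i$-th half-edge meets $D$. Then $Y$ is a lower bound for the count in (b), and equals the count in (c).

Put $n=\sum_{\ell_i>0}\beta_{\ell_i-r}$, so that $nk^r=(1-O(b^{-\delta}))|\ell|$. Given the exploration, and up to an error bounded in $N$,

$$\mathbb EY=(N-|D|)(1-\pi)^n .$$

*The mean in (b).* At most $d(|F|k^{r_0}+|Z|k^{r_1+1})$ unexposed half-edges belong to $D$, and all $d(N-|D|)$ half-edges outside $D$ are unexposed. Thus $-n\ln(1-\pi)\le\alpha|\ell|+O(L^2b^{-\delta})$, and $\mathbb EY\ge(1-o(1))Ne^{-\alpha|\ell|}$.

*The mean in (c).* Let $n_j$ be the number of unexposed half-edges on $B_j(F)$ at the start of round $j$ of the search. Let $c_j$ count the pairings of that round that hit an already discovered node. Then $n_0=d|F|$ and $n_{j+1}\ge k(n_j-2c_j)$.

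If $2j+2\le R'$, each such collision closes a short cycle, because $F$ is separated. By (a), these collisions are negligible as $N\to\infty$.

In later rounds $k^j\ge b^{1/120-o(1)}$. There $c_j$ is dominated by a binomial variable with $\bar n_j=\lceil dK\gamma Nk^j\rceil$ trials and success probability $O(Lb^{-\delta})$. Hence $c_j\le\bar n_j/L^2$, except with probability $e^{-\bar n_j/L^2}\le e^{-3\gamma L^2N}$.

Summing over the $O(L)$ rounds gives $\pi\ge n_r/(dN)\ge k^r(\alpha-O(\gamma/L))$. Therefore $\mathbb EY\le O(1)Ne^{-\alpha|\ell|}$.

*Concentration.* We use McDiarmid's inequality [16]. Let $Y\ge0$ be a function of a uniform permutation. Suppose that a transposition changes $Y$ by at most $c$, and that whenever $Y=y$, at most $cy$ entries certify $Y\ge y$. Then, for a median $\bar Y$,

$$P(|Y-\bar Y|\ge t)\le4\exp\Big(-\frac{t^2}{16c^3(\bar Y+t)}\Big).$$

Generate the remaining pairing by matching consecutive entries of a uniform permutation. The walks that define $Y$ have length at most $2\delta T+2$, so the hypotheses hold with $c=O(b^{2\delta})$. In particular, $|\bar Y-\mathbb EY|$ is at most of order $\sqrt N$ at fixed $T$.

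Take $t=\bar Y/L+\gamma Nb^{7\delta}/2$. The exponent is then at least a constant times $\gamma Nb^\delta/L$, which exceeds $3\gamma L^2N$ for large $T$. This proves (b) and (c). ∎

### 2. The cost of reaching every infected node

Call $S'$ *regular* if $\big||S'|-\gamma N\big|\le N^{2/3}$. Fix $\eta\in(0,1)$, and call $S'$ *distant* if $|S\setminus S'|\ge\eta\gamma N$.

Fix sets $S\subseteq C$ and $U$ with the sizes in (A5), and a regular distant set $S'\subseteq C$. Let $\mathcal G$ be the set of pairings in which $S^\perp=U$, $U^\perp=C$, and $C\cup U$ is spread. In these pairings $U\subseteq S'^\perp$. Let $\mathcal G_m\subseteq\mathcal G$ consist of those with $|S'^\perp|=|U|+m$. Within $\mathcal G$, the set $S'$ is an explanation exactly on $\mathcal G_0$.

**Lemma C2.** $\ P(\mathcal G_0)\le e^{-(1-o(1))\gamma N}P(\mathcal G)+Ne^{-\gamma L^2N}.$

*Proof.* Take a good $G\in\mathcal G_m$ with $m\le\rho N$. We construct many switchings from $G$ into $\mathcal G_{m+1}$.

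Put $Z=C\cup S'^\perp$, so that $|Z|\le K\gamma N$, and put $\zeta=\rho^{1/d}$. Below, $F$ ranges over $S$, $S'$ and $U$. These sets are spread and have $e^{-\alpha\beta_T}=\zeta^{1+o(1)}$. For $S'$ we have the sharper estimate $e^{-\alpha\beta_T}\sim\zeta$. The error term in Lemma C1 is $\gamma b^{7\delta}=\zeta^{d-7/8+o(1)}$.

*Edges that can be deleted.* Call an edge *far* if both of its ends lie outside $B_{r_1}(Z)$ and have tree neighbourhoods of radius $4T$. A node *depends* on an edge for $F$ if deleting that edge removes it from $B_T(F)$.

Suppose an end of a far edge depends on it. That end is $F$-void with depth $T$ on its other $d-1$ half-edges. By (c), this happens for at most $N\zeta^{d-1+o(1)}$ far edges.

Suppose instead that a node $j$, not an end of the far edge $e$, depends on $e$. Let $w$ follow $j$ on the path towards $e$. Then $w$ is $F$-void with depth $T+1$ towards $j$, depth $0$ towards $e$, and depth $T-1$ on its other half-edges. Moreover $w\notin B_{r_1}(F)$, since a path that short from $w$ to $F$ would have to cross the far edge $e$.

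This profile has volume $\beta_{T+1}+(d-2)\beta_{T-1}\ge(d-\frac12-o(1))\beta_T$. Each $j$ depends on at most $T$ edges. By (c), only $o(N\zeta^{d-1})$ far edges have a dependent node other than their ends.

*The switching.* Choose three oriented far edges $(v_i,u_i)$ as follows.

1. The node $v_1$ is $S'$-void with depth $T$ on its other $d-1$ half-edges. No node except $v_1$ and $u_1$ depends on the edge, and $v_1$ does not depend on it for $S$ or $U$.
2. The node $v_2$ is $S'$-void with depth $T$ along the edge itself. No node depends on the edge.
3. For each $F$, the node $v_3$ is not $F$-void with depth $T$ along the edge. No node depends on the edge.

If $v_1$ depended on its edge for $S$ or $U$, it would be void for $S\cup S'$ or $U\cup S'$. Both sets are spread and have density at least $(1+\eta-o(1))\gamma$. By (c), this excludes $o(N\zeta^{d-1})$ edges. This is the only place where we use that $S'$ is distant.

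By (b), (c) and the bounds above, the numbers of choices for the three edges are at least $1-o(1)$ times $dN\zeta^{d-1}$, $dN\zeta$ and $dN$. The second count uses $d\ge3$. We also require the three edges to be at mutual distance greater than $4T$, which discards a vanishing fraction of triples as $N\to\infty$.

Delete the three edges to obtain $G^-$. Then join the freed half-edges as $v_1u_2$, $u_1u_3$ and $v_2v_3$ to obtain $G'$.

*The new graph lies in $\mathcal G_{m+1}$.* No ball of radius $T$ meets two of the deleted edges. The deletion therefore removes at most $u_1$ from $B_T(S)$ and $B_T(U)$, and at most $u_1$ and $v_1$ from $B_T(S')$. The edge $u_1u_3$ restores $u_1$ to all three sets, because in $G^-$ the node $u_3$ is within distance $T-1$ of each $F$.

A path between two nodes of $Z$ that uses a new edge is longer than $2r_1\ge T$. Thus $S^\perp=U$ and $U^\perp=C$ still hold, $C\cup U$ remains spread, and $S'^\perp$ loses no node.

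In $G^-$ the six ends are at mutual distance greater than $T$. A path of length at most $T$ from $v_1$ in $G'$ therefore stays in $G^-$, apart from a possible first step to $u_2$. By conditions 1 and 2 it avoids $S'$. So $S'^\perp$ gains exactly the node $v_1$.

*Counting.* A switching into a given $G'$ is determined by a half-edge at one of the $m+1$ nodes of $S'^\perp\setminus U$, together with two oriented edges. There are at most $(m+1)d^3N^2$ possibilities. Each good $G$ has at least $(1-o(1))d^3N^3\rho$ switchings. Hence, for an integer $\nu=(1-o(1))\rho N$ and all $m<\nu$,

$$P(\mathcal G_m)\le\frac{m+1}\nu P(\mathcal G_{m+1})+e^{-\gamma L^2N}.$$

Iterating gives $P(\mathcal G_0)\le(\nu!/\nu^\nu)P(\mathcal G)+Ne^{-\gamma L^2N}$. Stirling's formula and $\rho\sim\gamma$ complete the proof. ∎

### 3. Proof of Theorem 1

Choose $\eta$ small in terms of $\varepsilon$ and $I$. Under (A5), the set $C$ has $e^{(s(a)+o(1))\gamma N}$ regular subsets. By Hoeffding's hypergeometric bound, the fraction of them with $|Q-1/(1+a)|>\varepsilon$ is at most $e^{-(2\varepsilon^2-o(1))\gamma N}$.

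Fix $S$ and sum Lemma C2 over the $e^{O(\gamma LN)}$ triples $(U,C,S')$. The events $\mathcal G$ for different pairs $(U,C)$ are disjoint, and the additive errors total at most $e^{-\gamma L^2N/2}$. By Markov's inequality, w.h.p.:

- there are at most $e^{(s(a)-1+o(1))\gamma N}$ regular distant explanations;
- at most $e^{(s(a)-1-\varepsilon^2)\gamma N}$ of them have $|Q-1/(1+a)|>\varepsilon$.

A regular subset of $C$ that is not distant differs from $S$ in at most $3\eta\gamma N$ nodes. There are at most $e^{\omega(\eta)\gamma N}$ such subsets, where $\omega(\eta)\to0$ as $\eta\to0$.

*Part 1.* Every regular set has prior weight $e^{-Nh(\gamma)}$, up to a factor subexponential in $N$. A posterior sample has the law of $S$, so w.h.p. regular explanations carry at least half of $P(\mathcal O\mid G)$. Consequently

$$\ln P(\mathcal O\mid G)\le-Nh(\gamma)+\gamma N\big[\max\{s(a)-1,\omega(\eta)\}+o(1)\big].$$

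Together with (B1) and $P(S\mid G,\mathcal O)=P(S)/P(\mathcal O\mid G)$, this proves the first claim, even with $\varepsilon/2$. The claim about the expectation follows from $0\le-\ln P(S\mid G,\mathcal O)\le N\ln(1/\gamma)$.

*Part 2.* By (B1), each regular explanation has posterior probability at most $\exp(-\gamma N[\max\{s(a)-1,0\}-o(1)])$. The distant ones with $|Q-1/(1+a)|>\varepsilon$ therefore have exponentially small total probability. Those that are not distant have $Q\ge1-\varepsilon$.

If $a\le a_*-\varepsilon$, the bound on the number of regular distant explanations is below one, so there are none. If $a\ge a_*+\varepsilon$, we have $\omega(\eta)<s(a_*+\varepsilon)-1$ for small $\eta$, and the non-distant ones have exponentially small total probability.

*Part 3.* Suppose a distant explanation has at most $|S|$ nodes. Enlarge it inside $C$ to size $|S|$, using nodes of $C\setminus S$ first. The result is still an explanation. It either misses the same seeds as before, or contains $C\setminus S$ and hence misses $|C\setminus S|\ge\eta\gamma N$ seeds. It is thus regular and distant, which is w.h.p. impossible for $a\le a_*-\varepsilon$.

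Every explanation of size at most $|S|$ therefore differs from $S$ in at most $2\eta\gamma N\le\varepsilon\gamma N$ nodes. ∎

## Appendix D: Lower bound for local algorithms

We work on the infinite tree, with the observations $o_J$ on a finite set $J$. Put $m=\lceil\sqrt T\rceil$. Then $k^m=b^{o(1)}$, while $k^m$ exceeds every fixed power of $L$. All estimates below are uniform in $J$.

### 1. Two cavity statements

Let $\mu_v=\rho|J\cap B_v|$. Let $\mathcal A_v$ be the event that every node of $J\cap B_v$ is within distance $T$ of a seed other than $v$. For a $\sigma$-field $\mathcal F$ generated by $o_{J\setminus B_v}$ and some of the $x_y$ with $y\ne v$, set $W_v=P(\mathcal A_v\mid\mathcal F)$.

The pair $(\mathcal A_v,\mathcal F)$ is independent of $x_v$. By Bayes' rule, the odds of $x_v=1$ given $\mathcal F$ and $o_J$ are

$$\Lambda_v=\frac\gamma{1-\gamma}\,\frac{\mathbb I[J\cap B_v\text{ is infected}]}{W_v}. \tag{D1}$$

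For large $T$, we prove the following two statements by induction on $|J|$.

**(V$_J$)** Let $v$ have depth $9m$ in a half-tree. Let $\mathcal F$ be generated by $o_{J\setminus B_v}$ and by all seed variables except $x_v$ and those at depth greater than $2T$ in the half-tree. Then $\mathbb E(1-e^{\mu_v}W_v)_+=o(1)$.

**(T$_J$)** Let $i\notin J$ be the root of a half-tree. Let $\mathcal H$ be generated by $o_J$ and by all seed variables except those at depth at least $T$ in the half-tree. Then $\mathbb E[P(o_i=0\mid\mathcal H)^2]\le\rho k^{-2m}$.

By Jensen's inequality, both bounds pass to smaller $\sigma$-fields. We may therefore reveal extra variables when proving them. The bound in (T$_J$) is explicit, so errors do not accumulate along the induction.

### 2. From tests to seeds

Assume (T) for all sets smaller than $J$. If $J\cap B_v$ is empty, (V$_J$) is trivial, and this starts the induction.

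Otherwise, consider the nodes $w$ at distance $T-m$ from $v$ whose path from $v$ shares at most $m$ edges with the path to the root. Let $\mathcal T_w$ be the half-tree rooted at $w$ that avoids $v$. Keep hidden the seed variables of the internal nodes of the $\mathcal T_w$, and reveal all the others except $x_v$. The hidden nodes have depth greater than $2T$ in the original half-tree, so this enlarges $\mathcal F$. Since $W_v$ is independent of $x_v$, we may condition on $x_v=0$.

For $j\in J\cap B_v$, let $p_j=P(o_j=0\mid\mathcal F,x_v=0)$. A node at positive depth in $\mathcal T_w$ sees only hidden variables of $\mathcal T_w$. Any remaining node sees none, so it has $p_j\in\{0,1\}$.

Let $p_w$ be the sum of the $p_j$ at positive depth in $\mathcal T_w$. If all the remaining $p_j$ vanish, conditional independence of the half-trees and a union bound in each give

$$W_v\ge\prod_w(1-p_w)_+ . \tag{D2}$$

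Call $j$ *deep* if it has depth at least $m/2$ in some $\mathcal T_w$. Only $O(bk^{-m/2})$ nodes of $B_v$ are not deep, so their $p_j$ have total mean $o(1)$. In particular, (D2) applies with probability $1-o(1)$.

Let $p_w'$ be the part of $p_w$ that comes from deep nodes. Given the revealed seed variables, the $p'_w$ are independent. By (A2), a deep node has $b(1-O(k^{-m/6}))$ hidden variables in its ball. The conditional mean of its $p_j$ is thus at most $\rho(1+o(1/L))$, and that of $\sum_wp_w'$ is at most $\mu_v+o(1)$.

Now apply (T$_{J\setminus B_v}$) to the half-tree of descendants of a deep node $j$. All its nodes at depth at least $T$ are hidden, so $\mathbb Ep_j^2\le2\rho k^{-2m}$. Each $p_w'$ has $O(k^m)$ terms, and Cauchy–Schwarz gives

$$\sum_w\mathbb E\,p_w'^{\,2}=O(k^m\,b\rho\,k^{-2m})=o(1).$$

By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ we have $\sum_wp_w\le\mu_v+o(1)$ and $\sum_wp_w^2=o(1)$. Then (D2) gives $W_v\ge e^{-\mu_v-o(1)}$, which proves (V$_J$).

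### 3. From seeds to tests

Assume (V) for all subsets of $J$. For each $w$ at depth $T-9m$ below $i$, let $\mathcal T_w$ be its half-tree of descendants. Let $V_w\subseteq B_i$ consist of the $k^{9m}$ nodes at depth $9m$ in $\mathcal T_w$. Then $\sum_w|V_w|=k^T\ge b/3$.

Reveal all seed variables except those in the $V_w$ and those at depth greater than $2T$ in the $\mathcal T_w$. This enlarges $\mathcal H$. Put $p=P(o_i=0\mid\mathcal H)$ and $P_0=P(\cdot\mid o_i=0)$, so that $\mathbb Ep^2=\rho\,\mathbb E_0p$.

*Factorization.* Let $J_w$ consist of the nodes of $J$ that are internal to $\mathcal T_w$. Any other node of $J$ sees hidden variables only in $\bigcup_wV_w$, a set that contains no seed under $P_0$. If such a node is infected, it has a revealed seed in its ball and imposes no constraint. If it is healthy, it forces $x_v=0$ on its ball, and we call these $v$ *blocked*.

For data drawn from $P_0$, the posterior therefore factorizes over $w$. Comparing the empty configuration of $V_w$ with the single-seed configurations gives

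$$p\le\prod_w\Big(1+\sum_{v\in V_w\text{ not blocked}}\Lambda_v\Big)^{-1}. \tag{D3}$$

Here $\Lambda_v$, $W_v$ and $\mu_v$ are defined as in (D1) with $J_w$ in place of $J$. The field $\mathcal F$ includes the $x_y$ with $y\neq v$ at depth at most $2T$ in $\mathcal T_w$.

*Blocked nodes.* By (A1), $P_0(o_j=0)\le\rho^{1/3}$ for $j\ne i$, and $P_0(o_j=0)\le2\rho$ if $\mathrm{dist}(i,j)>R$. By (A2), a given $v$ is blocked with probability at most

$$b_R\rho^{1/3}+O(\rho bk^{-3m})=O(Lk^{-3m}).$$

Under $P_0$, being blocked is determined by the revealed variables. Given those variables, $\Lambda_v$ has mean at most $\gamma/(1-\gamma)$. Thus $\kappa=\sum_{v\text{ blocked}}\Lambda_v$ satisfies $\mathbb E_0\kappa=O(L^2k^{-3m})$.

*The main contribution.* Define the independent variables

$$\xi_w=\mathbb I[\mathcal T_w\text{ has no seed at depth}\le T/2]\sum_{v\in V_w}\Lambda_v\,\mathbb I[W_v\ge e^{-\mu_v}/2].$$

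On $\mathcal T_w$, the law $P_0$ is the prior conditioned on an event of probability $1-o(1)$. Both indicators equal one with probability $1-o(1)$, the second by (V$_{J_w}$). Hence (D1) gives $\mathbb E_0\xi_w\sim\gamma|V_w|$.

Each term of $\xi_w$ is at most $3\gamma e^{\mu_v}\le3/a$. Two terms $u\ne v$ are both nonzero only if $J_w\cap(B_u\cup B_v)$ is infected by seeds outside $B_R(v)$. By Lemma A and (A1), their product has mean at most

$$O(\gamma^2)\,e^{\mu_u+\mu_v-\rho|J_w\cap(B_u\cup B_v)|}\le O(\gamma^2e^{2\mu/3})=\gamma b^{-1/3+o(1)}.$$

Since $|V_w|=b^{o(1)}$, we obtain $\mathbb E_0\xi_w^2=O(\gamma|V_w|)$. Cauchy–Schwarz then gives, for a constant $c>0$ depending only on $I$,

$$\mathbb E_0\frac{\xi_w}{1+\xi_w}\ge\frac{(\mathbb E_0\xi_w)^2}{\mathbb E_0[\xi_w(1+\xi_w)]}\ge c\,\gamma|V_w| .$$

By (D3), $p\le e^\kappa\prod_w(1+\xi_w)^{-1}$. Therefore

$$\mathbb E_0p\le P_0(\kappa>1)+e^{1-c\gamma b/3}\le k^{-2m}$$

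for all $T$ beyond a threshold that does not depend on $J$. This proves (T$_J$) and closes the induction.

### 4. Proof of Theorem 3

Take $J=B_n(v)$ with $n\ge T$, and $\mathcal F=\sigma(o_{J\setminus B_v})$. Then $\mu_v=\mu$, so (V$_J$) gives $W_v\ge(1-o(1))a\gamma$ with probability $1-o(1)$. By (D1), the estimator $\hat x_v=P(x_v=1\mid o_J)$ satisfies

$$\mathbb E\hat x_v^2=\gamma\,\mathbb E[\hat x_v\mid x_v=1]=\gamma\,\mathbb E\frac{\gamma}{\gamma+(1-\gamma)W_v}\le\gamma\Big(\frac1{1+a}+o(1)\Big).$$

This estimator has the smallest squared error among functions of $o_J$. That error is $\gamma-\mathbb E\hat x_v^2\ge\gamma\,(a/(1+a)-o(1))$, uniformly in $n$. In $G$, the ball of radius $n+T$ around a given node is a tree w.h.p., so the same bound holds for every local estimator as $N\to\infty$. ∎
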